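# The Critical Trajectory Length for Learning Equilibrium Dynamics of Partially Observed Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning of observable operator models (OOMs) recovers equilibrium dynamics from short nonequilibrium trajectories when the system has finite rank. The diffusions to which it is applied have infinite rank, and it has been unclear how long their trajectories must be. We determine this length up to an additive 3. Consider analytic Brownian dynamics on a compact $d$-dimensional manifold, of which only $q$ analytic functions are recorded. For every potential, every initial distribution and almost every choice of the recorded functions, a binless spectral algorithm estimates each bounded multi-time equilibrium expectation with error $I^{-1/2+o(1)}$ from $I$ trajectories of length at most $d/q+3$. This length does not depend on the mixing time. Conversely, there is a potential for which no estimator attains any polynomial rate from trajectories shorter than $d/q$.

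## 1 Introduction

Observable operator models [1] describe a non-Markovian process by products of matrices, which can be estimated by spectral methods [2]. Wu and Noé [3] showed that these methods remain consistent for nonequilibrium data if an equilibrium constraint is imposed, and they gave a binless version for continuous observations. Thus many trajectories that are each far too short to mix can replace one long trajectory. The idea has since been used to correct Markov state models of molecules [4].

These results assume that the dynamics has finite rank. The motivating systems, however, are diffusions seen through a few reaction coordinates, and their transition operators have infinitely many nonzero eigenvalues. One can neglect the fast modes, but the resulting error does not vanish as data accumulate. Error bounds for spectral methods [2, 5, 6] involve the inverse of the smallest retained singular value, and truncating the rank can cause large errors in general [7].

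There is also a more basic difficulty. A finite-rank process is determined by its law on a finite window. A projected diffusion has infinite memory and infinitely many hidden modes, so it is not evident that trajectories of any fixed length support accurate estimation.

The purpose of this paper is to find the length at which such estimation becomes possible. For analytic systems with $d$ hidden and $q$ recorded dimensions, we prove a transition at
$$T=d/q+O(1).$$
Above the transition, the algorithm of [3], with a growing rank and sample splitting, converges at nearly the parametric rate. Below it, every estimator can be slower than every power of the number of trajectories. For a scalar observable the critical length is about half of the $2d+1$ in Takens' theorem [8]. The main tool is a quantitative observability inequality for generic observables.

## 2 Preliminaries

### 2.1 Notation

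Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The observation space is $\mathcal O=\mathbb T^q$, which covers angles and, after rescaling, bounded real observables. Subscripts denote time, superscripts denote components, and $y_{k:l}=(y_k,\dots,y_l)$.

The space $\mathcal T_{l,K}$ consists of the trigonometric polynomials on $\mathcal O^l$ of degree at most $K$ in each angle. It carries the $L^2$ norm of the uniform probability measure. Euclidean norms are written $|\cdot|$.

### 2.2 Partially observed diffusions

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge q$. The hidden process is
$$\mathrm dX=-\nabla V(X)\,\mathrm dt+\sqrt2\,\mathrm dB,$$
with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$ and equilibrium distribution $\pi\propto e^{-V}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

Let $u_n$ be real orthonormal eigenfunctions of $-\mathcal L$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. The span of those with $\lambda_n\le\lambda$ is $E_\lambda$, and $\Pi_\lambda$ is the projection onto it.

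Fix a lag $\tau>0$. The operator $P=e^{\tau\mathcal L}$ has a positive symmetric kernel $p(x,x')$ with respect to $\pi$. For an observable $h:M\to\mathcal O$, put
$$x_t=X_{t\tau},\qquad y_t=h(x_t).$$
The law $\nu$ of $x_0$ is arbitrary and may be a point mass. The density of $x_1$ is $v_\nu=\int p(x,\cdot)\,\nu(\mathrm dx)$. Expectation under $\nu=\pi$ is denoted by $\mathbb E_\infty$.

For a weight $v\in\{1,v_\nu\}$, define
$$(G^v_l\psi)(x)=\mathbb E\big[\psi(y_{1:l})\,v(x_l)\mid x_1=x\big].$$
The *observation operator* $O^v_{l,K}:L^2(\pi)\to\mathcal T_{l,K}$ is the adjoint of the restriction of $G^v_l$ to $\mathcal T_{l,K}$. For $v=1$ it describes how a hidden function appears in future observations. By reversibility, for $v=v_\nu$ it does the same for past observations.

## 3 Spectral learning without finite rank

### 3.1 Algorithm

The equilibrium constraint (1) and the binless weights (2) below are those of [3]. We add a choice of features, a threshold that lets the rank grow, and sample splitting.

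**Algorithm 1** (Binless learning of equilibrium expectations)

*Input:* $I$ trajectories of length $2L+1$, and a measurable function $g:\mathcal O^r\to[-1,1]$.

1. Let $K=\lceil\log I\rceil$ and $D=(2K+1)^{qL}$. Let $\phi:\mathcal O^L\to\mathbb R^D$ list the orthonormal basis $1,\sqrt2\cos(k\cdot y),\sqrt2\sin(k\cdot y)$ of $\mathcal T_{L,K}$. For trajectory $i$, set
$$\phi_i^-=\phi(y_L,\dots,y_1),\quad \phi_i^0=\phi(y_{L+1:2L}),\quad \phi_i^+=\phi(y_{L+2:2L+1}),\quad z_i=y_{L+1}.$$

2. Form disjoint batches $\mathcal B_0,\dots,\mathcal B_r$ of size $N=\lfloor I/(r+1)\rfloor$. Let $\hat\phi$, $\hat C_{1,2}$ and $\hat C_{1,3}$ be the means over $\mathcal B_0$ of $\phi_i^-$, $\phi_i^-\phi_i^{0\top}$ and $\phi_i^-\phi_i^{+\top}$.

3. Let $U_1\Sigma U_2^\top$ be the singular value decomposition of $\hat C_{1,2}$, truncated to singular values above $\delta=DN^{-1/2}\log I$. Put $F_1=U_1\Sigma^{-1}$ and $F_2=U_2$.

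4. Compute $\hat\sigma=F_1^\top\hat\phi$, $\hat\Xi=F_1^\top\hat C_{1,3}F_2$ and
$$\hat\omega\in\arg\min\{|w\hat\Xi-w|:\ w\hat\sigma=1\}.\tag{1}$$

5. With $\hat W_i=N^{-1}F_1^\top\phi_i^-\phi_i^{+\top}F_2$, compute
$$\sum_{i_1\in\mathcal B_1,\dots,i_r\in\mathcal B_r}g(z_{i_1},\dots,z_{i_r})\,\hat\omega\hat W_{i_1}\cdots\hat W_{i_r}\hat\sigma.\tag{2}$$

*Output:* $\hat{\mathbb E}[g]$, the value of (2) clipped to $[-1,1]$, or $0$ if (1) is infeasible.

The algorithm uses no knowledge of $M,V,\tau,\nu$ or $h$. Fitting takes $I\,\mathrm{polylog}\,I$ operations, as does evaluating (2) when $g$ is a product of one-time functions.

### 3.2 Theoretical analysis

We work under the following assumptions.

**Assumption 1.** The data are $I$ independent trajectories $y_{1:T}$ with the same initial law $\nu$.

**Assumption 2.** The manifold $M$, its metric and the potential $V$ are real analytic.

**Assumption 3.** The observable is
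$$h=h_0+\varepsilon_0\sum_{n\ge1}e^{-\beta\sqrt{\lambda_n}}\,t_nu_n,\qquad t_n\in[-1,1]^q.\tag{3}$$
Here $h_0:M\to\mathcal O$ is any analytic map, $\varepsilon_0>0$ is arbitrary, and $\beta$ is any constant that is sufficiently large in terms of $(M,V)$.

"Almost every $h$" refers to independent uniform coefficients $t_n$. Thus it suffices to perturb a given observable once, by an arbitrarily small random analytic function, as in the prevalence theory of [9]. The same $h$ is used for all trajectories.

Throughout, $\gamma=4d/(4d+1)$. The first theorem says that a window of fixed length detects all hidden modes (see Appendix A.2 for the proof).

**Theorem 1.** *Suppose Assumptions 2 and 3 hold and $qL>d/2$. Fix any $\nu$. For almost every $h$ there is a constant $C$ such that*
$$\|O^v_{L,K}u\|\ge e^{-C\lambda^\gamma}\|u\|\tag{4}$$
*for $v\in\{1,v_\nu\}$ and all $\lambda\ge C$, $K\ge C\lambda^\gamma$ and $u\in E_\lambda$.*

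The essential point is that $\gamma<1$. The modes outside $E_\lambda$ decay by $e^{-\tau\lambda}$ in one step, which outweighs the cost of resolving the modes inside. This takes the place of finite rank and gives the main positive result (see Appendix A.3).

**Theorem 2.** *Suppose Assumptions 1–3 hold, with $T=2L+1$ and $qL>d/2$. For almost every $h$ there is a constant $C$ such that, with*
$$\epsilon_I=I^{-1/2}\exp\big(C(\log I)^\gamma\big),$$
*the following statements hold.*

(i) *For all large $I$, all $r\le I^{1/4}$ and all measurable $g:\mathcal O^r\to[-1,1]$,*
$$\Big(\mathbb E\,\big|\hat{\mathbb E}[g]-\mathbb E_\infty[g(y_{1:r})]\big|^2\Big)^{1/2}\le r^{3/2}\epsilon_I.$$

(ii) *Take $r=1$ and fix $\zeta_0>0$. For all large $I$, with probability at least $1-1/I$, every eigenvalue of $\hat\Xi$ of modulus at least $\zeta_0$ lies within $\epsilon_I$ of an eigenvalue of $P$. The same holds with $\hat\Xi$ and $P$ interchanged.*

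**Remark 1.** The exponent $1/2$ is the one obtained by averaging over independent equilibrium trajectories of length $r$. Here $r$ may be much larger than $T$, and $T\tau$ may be much smaller than the mixing time. The dimension and the mixing time affect the subpolynomial factor and how large $I$ must be.

**Remark 2.** Inequality (4) cannot hold for every $h$. On the flat torus with $V=0$ and $h(x)=x^1$, the mode $\cos x^2$ is invisible in all future observations.

## 4 The critical trajectory length

### 4.1 Learning from shorter trajectories

We now allow an arbitrary estimator, meaning a statistic $\tilde{\mathbb E}_I[g]$ for each $I$ and $g$. Its risk on windows of length $r$ is
$$\mathrm{Risk}_I(h,r)=\sup_{|g|\le1}\mathbb E\,\big|\tilde{\mathbb E}_I[g]-\mathbb E_\infty[g(y_{1:r})]\big|.$$
The next theorem shows that the length in Theorem 2 is nearly necessary for every method (see Appendix A.4).

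**Theorem 3.** *Let $qT<d$, $\tau>0$ and $r=2\lfloor d/(2q)\rfloor+3$. There is an analytic potential $V$ on the flat torus $\mathbb T^d$ with the following property. In (3), take $h_0(x)=(x^1,\dots,x^q)$ and $\varepsilon_0$ sufficiently small. Then, for every $\nu$ and every estimator, almost every $h$ satisfies*
$$\limsup_{I\to\infty}I^\alpha\,\mathrm{Risk}_I(h,r)=\infty\qquad\text{for all }\alpha>0.$$
*This holds even if the estimator knows $V$ and $\nu$, and even if $\nu=\pi$.*

Call a length $T$ *sufficient* if, for every choice of $(M,V,\tau,\nu,h_0,\varepsilon_0,\beta)$ with dimensions $d$ and $q$, some estimator has polynomially decaying risk for every fixed $r$ and almost every $h$. Theorems 2 and 3 together give the following.

**Corollary 1.** *The least sufficient length $T_c$ satisfies*
$$\frac dq\le T_c\le2\Big\lfloor\frac d{2q}\Big\rfloor+3\le\frac dq+3.$$
*At length $2\lfloor d/(2q)\rfloor+3$, the risk of Algorithm 1 is at most $I^{-1/2+o(1)}$.*

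### 4.2 Comparison with related methods

The closest results are [3, 4], which assume finite rank and give no rate. The bounds in [2, 5, 6] also concern finite-rank models. For generic hidden Markov models with finite alphabets, a window logarithmic in the number of states gives identifiability [11].

Delay embedding theorems [8, 9, 10] recover the state of a deterministic system, and stochastic versions are considered in [12, 13]. A set in a torus can be reconstructed from its trace along a Brownian path [14]. The estimation of $h$ under known dynamics is studied in [15], and that of a fully observed diffusion from low-frequency data in [16]. These works do not give a rate for the equilibrium path law from partial observations of fixed length, or a lower bound on that length.

Three general ideas in our proofs are borrowed. The combination of transversality with a covering argument follows [9]. Balancing observability against dissipation is the strategy of Lebeau and Robbiano [17]. Deriving instability from metric entropy follows Mandache [18]. The new ingredients are the induction through level sets in Appendix A.2 and the potential constructed in Appendix A.4.

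## 5 Applications

**Brownian dynamics.** For a two- or three-dimensional diffusion seen through one generic scalar, five observations per trajectory suffice. Theorem 2(i) covers stationary probabilities, correlation functions and discontinuous path events, such as visiting one observed set before another within $r$ steps. Theorem 2(ii) gives each relaxation rate $\lambda_n$.

**Torsion models.** For Brownian dynamics in $d$ torsion angles with two recorded angles, the critical length lies between $d/2$ and $d/2+3$. Up to the additive constant, doubling the number of recorded coordinates halves the required length.

These statements are asymptotic. The constants depend on the system and may be very large when it is strongly metastable. We report no numerical experiments.

## 6 Conclusion

Finite rank is not needed to learn equilibrium dynamics from short nonequilibrium trajectories. For analytic diffusions, the relevant condition is that the number $qT$ of scalars recorded per trajectory reaches the hidden dimension. The exact value of $T_c$ within the interval of Corollary 1 remains open. So do explicit constants and the extension to nonreversible or underdamped dynamics.

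# Supplementary Information

## A Proofs

Positive constants $c,C$ may change from line to line. They never depend on the large integer parameter $\ell$. Let $\mathcal H$ be the compact set of observables (3), and let $\Pr$ be the probability on it. Test functions may be complex, which does not change the singular values of a real linear map.

### A.1 Auxiliary results

We use Weyl's law $\dim E_\lambda\asymp\lambda^{d/2}$. Since $e^{\tau\mathcal L/2}$ maps $L^2$ boundedly to $L^\infty$, we also have
$$\|P(1-\Pi_\lambda)F\|_\infty\le Ce^{-\tau\lambda/2}\|F\|.\tag{A.1}$$

The function $e^{s\sqrt{\lambda_n}}u_n(x)$ solves the analytic elliptic equation $(\partial_s^2+\mathcal L)w=0$. Interior analytic estimates [19] therefore give a fixed complex neighborhood $\mathcal U$ of $M$ such that $|u_n|_{\mathcal U}\le Ce^{C\sqrt{\lambda_n}}$. Here $|F|_{\mathcal U}$ is the supremum of the holomorphic extension of $F$. Consequently, for $\lambda\ge1$,
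$$|u|_{\mathcal U}\le e^{C\sqrt\lambda}\|u\|\quad(u\in E_\lambda),\qquad |p(x,\cdot)|_{\mathcal U}\le C,\qquad |PF|_{\mathcal U}\le C\|F\|.\tag{A.2}$$

In Assumption 3 we take $\beta$ so large that $\sum e^{-\beta\sqrt{\lambda_n}}|u_n|_{\mathcal U}<\infty$. After shrinking $\mathcal U$ to accommodate $h_0$, we have $|e^{ik\cdot h}|_{\mathcal U}\le e^{C|k|}$ for all $h\in\mathcal H$.

Cauchy's estimates give $\|\mathcal L^jF\|\le(Cj)^{2j}|F|_{\mathcal U}$. Taking $j\approx c\sqrt\lambda$ yields
$$\|(1-\Pi_\lambda)F\|\le Ce^{-c\sqrt\lambda}|F|_{\mathcal U}.\tag{A.3}$$

Finally, we use propagation of smallness from measurable sets [20, 21], applied along a finite chain of charts. For each $c_0>0$ there are $C$ and $\vartheta\in(0,1)$ such that
$$\|F\|_\infty\le C\big(\sup_Y|F|\big)^\vartheta|F|_{\mathcal U}^{1-\vartheta}\qquad\text{whenever }\pi(Y)\ge c_0.\tag{A.4}$$

**Lemma 1.** *Suppose $|F|_{\mathcal U},|F'|_{\mathcal U}\le e^{A\ell}$ and $\|F\|_\infty,\|F'\|_\infty\ge e^{-A\ell}$. If $\pi(Y)\ge c_0$, then $\|FF'\|_{L^2(Y)}\ge e^{-C\ell}$, with $C=C(A,c_0)$.*

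*Proof.* By (A.4), for large $C$ each of the sets $\{|F|\le e^{-C\ell}\}$ and $\{|F'|\le e^{-C\ell}\}$ has measure less than $c_0/3$. Integrate over the rest of $Y$. ∎

Put $\rho=\ell^{-1/2+1/(4d)}$ and
$$\mathcal S_m=\Big\{\sum_{i=1}^mc_i\,p(z_i,\cdot):\ c\in\mathbb R^m,\ |c|=1,\ \mathrm{dist}(z_i,z_j)\ge\rho\text{ for }i\ne j\Big\}.$$
Separation forces $m\le C\ell^{d/2}$.

**Lemma 2.** *For large $\ell$, every $f\in\mathcal S_m$ satisfies $\|f\|\ge e^{-C\ell}$.*

*Proof.* Choose $i$ with $|c_i|\ge m^{-1/2}$. Take a bump function $0\le\xi\le1$ that equals $1$ at $z_i$, vanishes at the other points, and satisfies $\|\mathcal L^j\xi\|\le C_j\rho^{-2j}$. By Sobolev's inequality,
$$\|(1-\Pi_\ell)\xi\|_\infty\le C\|\mathcal L^d(1-\Pi_\ell)\xi\|\le C_j\ell^{d-j}\rho^{-2j}=C_j\ell^{d-j/(2d)}.$$
For a large fixed $j$ it follows that $|\sum_kc_k(\Pi_\ell\xi)(z_k)|\ge\frac12m^{-1/2}$. This sum equals $\langle f,P^{-1}\Pi_\ell\xi\rangle$, and $\|P^{-1}\Pi_\ell\xi\|\le e^{\tau\ell}$. ∎

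Fix $v$ and drop it from the notation. Let $\mathcal D_f\psi\in L^2(\pi)$ be the gradient of $\int f\,G_l\psi\,\mathrm d\pi$ with respect to the first component $h^1$. Explicitly,
$$(\mathcal D_f\psi)(x)=\sum_{t=1}^l\mathbb E_\infty\big[f(x_1)\,\partial_{y_t^1}\psi(y_{1:l})\,v(x_l)\mid x_t=x\big].$$
Thus $\|\mathcal D_f\psi\|\le CK^C\|f\|\,\|\psi\|$ on $\mathcal T_{l,K}$. The next lemma turns many independent gradients into a small-ball estimate.

**Lemma 3.** *Fix $l$ and $A$. There is $A'\ge1$ such that the following holds for large $\ell$, with $\Lambda=e^{A'\ell}$ and $K\le A\ell$.*

*Let $f$ be real with $\|f\|\le e^{A\ell}$, and let $\Omega\subset\mathcal H$ be measurable. Suppose that for each $h\in\Omega$ there is a linear map $c\mapsto\psi_c$ from $\mathbb C^R$ to $\mathcal T_{l,K}$ such that, whenever $|c|=1$, we can write $\mathcal D_f\psi_c=F+F'$ with*
$$\|\psi_c\|\le e^{A\ell},\qquad |F|_{\mathcal U}\le e^{A\ell},\qquad\|F\|\ge e^{-A\ell},\qquad\|F'\|\le\tfrac12\|F\|.$$
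*Then, for every $z$,*
$$\Pr\big(h\in\Omega,\ \|O_{l,K}f-z\|\le\Lambda^{-14}\big)\le\Lambda^{-R}.$$

*Proof.* By (A.3), if $\lambda=(C\ell)^2$ with $C$ large, then $\|\Pi_\lambda\mathcal D_f\psi_c\|\ge\frac14e^{-A\ell}$. Let $n_0=\dim E_\lambda$. Condition on all coefficients in (3) except $t=(t_n^1)_{n\le n_0}$, and write $\Phi(t)=O_{l,K}f$.

The transposed Jacobian sends $\psi$ to $(\varepsilon_0e^{-\beta\sqrt{\lambda_n}}\langle\mathcal D_f\psi,u_n\rangle)_{n\le n_0}$. Hence, for large $A'$, the Jacobian has at least $R$ singular values of size at least $\Lambda^{-1}$ at each point of $\Omega$. The second derivative of $\Phi$ is bounded everywhere by $CK^C\|f\|\le\Lambda$. Also $n_0\le\Lambda$.

Partition $[-1,1]^{n_0}$ into cubes of side $s\in[\Lambda^{-8}/2,\Lambda^{-8}]$, and consider a cube containing a point $t_0$ of $\Omega$. On it, linearizing $\Phi$ at $t_0$ causes an error of at most $\Lambda n_0s^2\le\Lambda^{-14}$. The event $\|\Phi(t)-z\|\le\Lambda^{-14}$ therefore confines the projection of $t$ on the top $R$ right singular vectors to a ball of radius $2\Lambda^{-13}$.

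By the Cauchy–Binet formula, this projection has an $R\times R$ minor of modulus at least $n_0^{-R/2}$. Conditioning on the remaining coordinates, the probability of the event within the cube is at most
$$(4\Lambda^{-13}n_0^{1/2}/s)^R\le(8\Lambda^{-9/2})^R\le\Lambda^{-R}.$$
Averaging over the cubes proves the lemma. ∎

### A.2 Proof of Theorem 1

**Part (1).** We first localize and construct an oscillating test function.

At any fixed point the differentials $\mathrm du_n$ span the cotangent space, so almost every $h$ has rank $q$ there. By Sard's theorem, its image then contains closed cubes $J\Subset J'$ of regular values. After shrinking $J$, the implicit function theorem gives a neighborhood $\mathcal N$ of $h$ in $\mathcal H$ on which the following hold uniformly:

- The differential $\mathrm dh$ is surjective on $h^{-1}(J')$, with a bounded right inverse.
- $\pi(h^{-1}(J))\ge c$.
- Each fiber over $J$ contains $m_*=\max(1,\lfloor c\rho^{-(d-q)}\rfloor)$ points that are $\rho$-separated.

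Countably many such neighborhoods cover almost all of $\mathcal H$, so it suffices to work in one.

We claim that for each large integer $\kappa$ there are a positive integer $K_0\le C\kappa$ and a trigonometric polynomial $\chi$ on $\mathcal O$ of degree at most $C\kappa$ such that, for all $h\in\mathcal N$,
$$\Big|\int\chi(h)F\,\mathrm d\pi\Big|\le e^{-\kappa}|F|_{\mathcal U},\qquad\|\chi-e^{iK_0y^1}\|_{C^1(J)}\le e^{-\kappa}.\tag{A.5}$$

Let $w$ be a product of one-dimensional cutoffs that equals $1$ on $J$ and is supported inside $J'$. We choose the factors with $j$th derivatives bounded by $(C\kappa)^j$ for $j\le2\kappa$. These standard cutoffs are obtained by convolving an indicator with $2\kappa+1$ uniform densities of width $c/\kappa$.

On $h^{-1}(J')$, let $Z=\mathrm dh^\top(\mathrm dh\,\mathrm dh^\top)^{-1}(1,0,\dots,0)^\top$ and $Z^\dagger=Z+\mathrm{div}_\pi Z$. Their coefficients have uniformly bounded holomorphic extensions to complex balls of fixed radius. Cauchy's estimates give $|(Z^\dagger)^jF|\le(C\kappa)^j|F|_{\mathcal U}$ for $j\le2\kappa$. Moreover,
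$$Z^\dagger(w(h)F)=(\partial_1w)(h)F+w(h)Z^\dagger F.$$
Integrating by parts $2\kappa$ times along $Z$, we obtain
$$\Big|\int e^{iK_0h^1}w(h)F\,\mathrm d\pi\Big|\le(C\kappa/K_0)^{2\kappa}|F|_{\mathcal U}.\tag{A.6}$$

Take $K_0$ to be a large constant multiple of $\kappa$. The $n$th Fourier coefficient of each factor of $w$ is at most $(C\kappa/|n|)^{2\kappa}$. So a Fourier partial sum $\tilde w$ of degree $C\kappa$ is within $Ce^{-2\kappa}$ of $w$ in $C^1$. Then $\chi=\tilde w\,e^{iK_0y^1}$ satisfies (A.5).

**Part (2).** We show that one more observation multiplies the number of independent gradients by $\ell^q$.

Put $B_l=PG_l$ for $l\ge1$. For $l=0$, let $\mathcal T_{0,K}$ be the scalars and $B_0c=cv$. Then $G_l(\varphi\otimes\psi)=\varphi(h)B_{l-1}\psi$, and the symmetry of $P$ gives
$$\mathcal D_f(\varphi\otimes\psi)=f\,(\partial_1\varphi)(h)\,B_{l-1}\psi+\mathcal D_{P(f\varphi(h))}\psi.\tag{A.7}$$
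The last term is absent when $l=1$.

Say that $h$ *interpolates $m$ points at level $l$*, with constant $A$, if for all $\rho$-separated $z_1,\dots,z_m$ there are $\psi_1,\dots,\psi_m\in\mathcal T_{l,A\ell}$ such that
$$\|\psi_j\|\le e^{A\ell},\qquad(B_l\psi_j)(z_i)=1_{i=j}.$$
Since $v$ is positive, every $h$ interpolates one point at level $0$.

Suppose that every $h\in\Omega\subset\mathcal N$ interpolates $m\le m_*$ points at level $l-1$, with constant $A$. Let $f$ be real, with
$$|f|_{\mathcal U}\le e^{A\ell},\qquad\|f\|\ge e^{-A\ell}.\tag{A.8}$$
We verify the hypotheses of Lemma 3 with $R=m\ell^q$ and with constants independent of $f$.

Take an equispaced tensor grid of $\ell^q$ points $y$ in $J$. Let $\eta_y$ be its Lagrange basis, with frequencies in $\{0,\dots,\ell-1\}^q$. In one variable, the denominator of the $j$th basis function is at least $(c/\ell)^{\ell-1}j!(\ell-1-j)!\ge e^{-C\ell}$. Thus the coefficients of $\eta_y$ are at most $e^{C\ell}$.

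Fix $h\in\Omega$. On each fiber $h^{-1}(y)$ choose $m$ separated points $z_{y,j}$, with interpolating functions $\psi_{y,j}$. For $c\in\mathbb C^R$ with $|c|=1$, put
$$H_c=\sum_{y,j}c_{y,j}\,\eta_y(h)\,B_{l-1}\psi_{y,j}.$$
Then $H_c(z_{y,j})=c_{y,j}$, so $\|H_c\|_\infty\ge R^{-1/2}$. By (A.2), $|H_c|_{\mathcal U}\le e^{C\ell}$. Lemma 1 gives
$$\|fH_c\|_{L^2(h^{-1}(J))}\ge e^{-C_1\ell}.\tag{A.9}$$

Obtain $\tilde\eta_y$ from $\eta_y$ by dividing its $k$th coefficient by $i(K_0+k^1)$. This does not increase the coefficients, and $\partial_1(e^{iK_0y^1}\tilde\eta_y)=e^{iK_0y^1}\eta_y$. Define
$$\psi_c=\sum_{y,j}c_{y,j}\,(\chi\tilde\eta_y)\otimes\psi_{y,j},$$
and split $\mathcal D_f\psi_c=F+F'$ according to the two terms of (A.7).

The second bound in (A.5) shows that $F$ differs from $e^{iK_0h^1}fH_c$ by at most $e^{C_2\ell-\kappa}$ on $h^{-1}(J)$. The first bound gives
$$\big\|P\big(f\,(\chi\tilde\eta_y)(h)\big)\big\|=\sup_{\|u\|=1}\Big|\int\chi(h)\,\tilde\eta_y(h)\,f\,Pu\,\mathrm d\pi\Big|\le e^{C\ell-\kappa}.$$
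Hence $\|F'\|\le e^{C_2\ell-\kappa}$, after increasing $C_2$.

The constants $C_1$ and $C_2$ do not depend on $\kappa$. Take $\kappa=\lceil(C_1+C_2+1)\ell\rceil$. By (A.9), $\|F\|\ge\frac12e^{-C_1\ell}$ and $\|F'\|\le\frac12\|F\|$. The degree of $\psi_c$ is $O(\ell)$, and both $\|\psi_c\|$ and $|F|_{\mathcal U}$ are at most $e^{C\ell}$. Lemma 3 now gives, for some $K=O(\ell)$ and $\Lambda=e^{A'\ell}$,
$$\Pr\big(h\in\Omega,\ \|O_{l,K}f\|\le\Lambda^{-14}\big)\le\Lambda^{-m\ell^q}.\tag{A.10}$$

**Part (3).** We now iterate this estimate.

Let $\mathcal F$ be a family of functions satisfying (A.8) that contains a $\Lambda^{-16}$-net of itself in $L^2$ with at most $\Lambda^{R-1}$ elements. Since $\|O_{l,K}\|\le CK^C\le\Lambda$, a union bound in (A.10) gives
$$\Pr\Big(h\in\Omega,\ \inf_{f\in\mathcal F}\|O_{l,K}f\|<\Lambda^{-15}\Big)\le\Lambda^{-1}\le e^{-\ell}.\tag{A.11}$$

By (A.2) and Lemma 2, the family $\mathcal S_{m'}$ satisfies (A.8). It is parametrized by $(d+1)m'$ bounded coordinates, with Lipschitz constant $Cm'$ in the maximum norm. It therefore has a $\Lambda^{-16}$-net of size at most $\Lambda^{17(d+1)m'}$. So (A.11) applies whenever $1\le m'\le R/(20(d+1))$.

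The map $c\mapsto O_{l,K}\sum_ic_ip(z_i,\cdot)$ is the adjoint of the evaluation map $\psi\mapsto(B_l\psi(z_i))_i$. Outside the event in (A.11), every such evaluation map has a right inverse of norm at most $\Lambda^{15}$. In other words, $h$ interpolates $m'$ points at level $l$. This holds for all separated configurations at once, so the points used at the next step may depend on $h$.

Start with $m_0=1$ and set
$$m_l=\min\Big(m_*,\Big\lfloor\frac{m_{l-1}\ell^q}{20(d+1)}\Big\rfloor\Big).$$
Outside a set of probability $(L-1)e^{-\ell}$, every $h\in\mathcal N$ interpolates $m_{L-1}$ points at level $L-1$. Since $qL\ge d/2+1/2$, at level $L$ we have
$$R=m_{L-1}\ell^q\ge c\,\ell^{\min\{qL,\ q+(d-q)(1/2-1/(4d))\}}\ge c\,\ell^{d/2+1/4}.$$

Finally, take $\lambda=\ell^{1/\gamma}$ and let $\mathcal F$ be the unit sphere of $E_\lambda$. It satisfies (A.8) by (A.2). Its dimension is $O(\ell^{d/2+1/8})=o(R)$, so (A.11) applies. Thus, outside a set of probability $Le^{-\ell}$,
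$$\|O_{L,K}u\|\ge e^{-C\ell}\|u\|\qquad(u\in E_\lambda)$$
for some $K\le C\ell$, and hence for all larger $K$. The Borel–Cantelli lemma, applied to both weights $v$, proves (4). ∎

### A.3 Proof of Theorem 2

Fix an $h$ satisfying (4). Write $a\lesssim b$, or $a=\tilde O(b)$, if the norm of $a$ is at most $e^{C(\log I)^\gamma}b$, with $C$ independent of $I$, $r$ and $g$. Note that $1/I\le\delta\lesssim(r/I)^{1/2}$, so every quantity $\tilde O(r\delta)$ tends to zero.

**Part (1).** We first show that the truncated decomposition reproduces $P$.

Identify $\mathcal T_{L,K}$ with $\mathbb R^D$, and put $G_+=G_L^1$ and $G_-=G_L^{v_\nu}$. Their norms are $\tilde O(1)$. By reversibility, $\mathbb E[\phi^-u(x_L)]=G_-^*u$. The three empirical means therefore have expectations
$$G_-^*1,\qquad C_{1,2}=G_-^*PG_+,\qquad C_{1,3}=G_-^*P^2G_+.$$
By Hoeffding's inequality applied to each entry, with probability at least $1-1/I$ all three errors have norm at most $\delta(\log I)^{-1/4}$. We condition on a batch $\mathcal B_0$ with this property.

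Take $\lambda=(2/\tau)\log I$. Then (4) applies for large $I$. Splitting $PF$ by $\Pi_\lambda$ and using (4), (A.1) and (A.2), we get
$$\|PF\|_\infty\lesssim|G_\pm^*PF|+\delta\|F\|\tag{A.12}$$
for either sign. Also by (4), there is a linear map $S:L^2(\pi)\to\mathbb R^D$ with $\|S\|\lesssim1$ and $\Pi_\lambda G_+S=\Pi_\lambda$. Hence $PG_+S=P+\tilde O(\delta)$, and
$$G_-^*P=\hat C_{1,2}S+\tilde O(\delta).\tag{A.13}$$

Let $Q=F_2F_1^\top$. Then $\|Q\|\le1/\delta$, both $Q\hat C_{1,2}=F_2F_2^\top$ and $\hat C_{1,2}Q$ are orthogonal projections, and $\|\hat C_{1,2}-\hat C_{1,2}Q\hat C_{1,2}\|\le\delta$. It follows that
$$\|QG_-^*P\|\lesssim1,\qquad\|PG_+Q\|_{2\to\infty}\lesssim1,\qquad\|PG_+(1-F_2F_2^\top)\|\lesssim\delta.\tag{A.14}$$
The first bound comes from (A.13). The other two come from (A.12) with the minus sign.

Define $\tilde P=PG_+QG_-^*P$. Then
$$G_-^*(\tilde P-P)=(C_{1,2}-\hat C_{1,2})QG_-^*P+(\hat C_{1,2}Q-1)G_-^*P.$$
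The first term is $\tilde O(\delta)$ by (A.14), and the second by (A.13). Since $\tilde P-P=P(G_+QG_-^*P-1)$, another use of (A.12) gives
$$\|\tilde P-P\|_{2\to\infty}\lesssim\delta.\tag{A.15}$$

**Part (2).** We next analyze the equilibrium constraint.

To a row vector $w$ associate $a=F_1w^\top$. Since $F_1^\top\hat C_{1,2}F_2$ is the identity,
$$w\hat\Xi-w=a^\top(\hat C_{1,3}-\hat C_{1,2})F_2,\qquad w\hat\sigma=a^\top\hat\phi.$$
For $w=(G_+^*1)^\top F_2$, we have $|a|\lesssim1$ by (A.14) and $P1=1$. Also $PG_-a=\tilde P^*1=1+\tilde O(\delta)$. So both $a^\top\hat C_{1,2}$ and $a^\top\hat C_{1,3}$ equal $(G_+^*1)^\top+\tilde O(\delta)$, and $a^\top\hat\phi=1+\tilde O(\delta)$. After rescaling, this $w$ is feasible in (1). Therefore the optimal residual $e=\hat\omega\hat\Xi-\hat\omega$ is $\tilde O(\delta)$.

From now on let $a=F_1\hat\omega^\top$ and $\mu=PG_-a$. The definition of $e$ gives
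$$a^\top=a^\top C_{1,3}Q+a^\top(\hat C_{1,3}-C_{1,3})Q-eF_1^\top.$$
The first term is the functional $\langle\mu,PG_+Q\,\cdot\rangle$. The second has norm at most $|a|/2$, and the third is $\tilde O(1)$. Thus $|a|\lesssim1+\|\mu\|$.

The row vector $a^\top(C_{1,3}-C_{1,2})=a^\top G_-^*(P-1)PG_+$ is $\tilde O(\delta(1+|a|))$. On the range of $F_2$ this follows from the bound on $e$, and on the orthogonal complement it follows from (A.14). Now (A.12), with the plus sign and $F=(P-1)G_-a$, gives
$$\|(P-1)\mu\|\lesssim\delta(1+|a|).$$
The constraint in (1) gives $|\langle\mu,1\rangle-1|\le\delta|a|$. The spectral gap of $P$ then yields $\|\mu-1\|\lesssim\delta(1+\|\mu\|)$. For large $I$ we conclude that
$$\|\mu-1\|\lesssim\delta,\qquad|a|\lesssim1.\tag{A.16}$$

Finally, put $\chi_0=PG_+Q\hat\phi$. Since $\hat\phi=G_-^*P1+\tilde O(\delta)$, (A.14) and (A.15) give
$$|Q\hat\phi|\lesssim1,\qquad\|\chi_0-1\|_\infty\lesssim\delta.\tag{A.17}$$

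**Part (3).** We bound the bias and variance of (2).

The statistic (2) is the average over $\mathcal B_1\times\dots\times\mathcal B_r$ of the kernel
$$k=g(z_{i_1},\dots,z_{i_r})\,(a^\top\phi^-_{i_1})\prod_{t=1}^{r-1}(\phi_{i_t}^{+\top}Q\phi^-_{i_{t+1}})\;(\phi_{i_r}^{+\top}Q\hat\phi).$$
Define $A_\pm(x)\in\mathbb R^D$ by $c^\top A_\pm(x)=(PG_\pm c)(x)$. For bounded measurable $b$, the Markov property gives
$$\mathbb E[b(z)\phi^-\phi^{+\top}]=\int b(h(x))A_-(x)A_+(x)^\top\,\mathrm d\pi(x).\tag{A.18}$$
The kernel of $\tilde P$ is $\tilde p(x,x')=A_+(x)^\top QA_-(x')$. Hence the conditional mean of (2) is
$$\int g(h(x_1),\dots,h(x_r))\,\mu(x_1)\prod_{t=1}^{r-1}\tilde p(x_t,x_{t+1})\,\chi_0(x_r)\,\mathrm d\pi^{\otimes r}.$$
By (A.15), $\sup_x\int|\tilde p-p|(x,x')\,\mathrm d\pi(x')\lesssim\delta$. Replace $\mu,\tilde p,\chi_0$ by $1,p,1$, one factor at a time. This shows that the bias is at most $(1+\tilde O(\delta))^{r+1}-1\lesssim r\delta$.

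The batches are independent, so the Hoeffding decomposition bounds the conditional variance by
$$\sum_{\emptyset\ne\mathcal J\subset\{1,\dots,r\}}N^{-|\mathcal J|}\,\|k_{\mathcal J}\|_\infty^2,$$
where $k_{\mathcal J}$ is $k$ with the trajectories at positions outside $\mathcal J$ integrated out.

Perform these integrations by (A.18), and bound the factors from right to left. A link between two positions in $\mathcal J$ contributes at most $D/\delta$. A link between two positions outside $\mathcal J$ contributes at most $1+\tilde O(\delta)$, and all such links together contribute at most $2$. Each remaining link or endpoint contributes $\tilde O(1)$, by (A.14), (A.16) and (A.17).

Consequently, if $\mathcal J$ consists of $j$ maximal intervals, then $\|k_{\mathcal J}\|_\infty\le H^j(D/\delta)^{|\mathcal J|-j}$ for some $H\lesssim1$. Since $D^2/(N\delta^2)=(\log I)^{-2}$, summing over the starting points and lengths of the intervals bounds the variance by
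$$\sum_{j\ge1}(2rH^2/N)^j\lesssim r^2/I.$$
Clipping does not increase the error, and the exceptional batches $\mathcal B_0$ add at most $4/I$ to its mean square. This proves (i).

**Part (4).** We prove (ii).

The nonzero eigenvalues of $\hat\Xi$ are those of
$$Q\hat C_{1,3}=(QG_-^*P)(PG_+)+QE,\qquad E=\hat C_{1,3}-C_{1,3}.$$
Here $\|QE\|\le(\log I)^{-1/4}$. Recall that $1-AB$ is invertible exactly when $1-BA$ is. So, for large $I$, a number $\zeta$ with $|\zeta|\ge\zeta_0/2$ is an eigenvalue exactly when $\zeta-P-\mathcal E(\zeta)$ is not invertible, where
$$\mathcal E(\zeta)=\tilde P-P+(PG_+Q)E(\zeta-QE)^{-1}(QG_-^*P).$$
This function is holomorphic, and its norm is at most some $\epsilon\lesssim\delta$. Since $P$ is self-adjoint, every such eigenvalue lies within $\epsilon$ of the spectrum of $P$.

Conversely, take the closed disc of radius $3\epsilon$ around an eigenvalue $e^{-\tau\lambda_n}\ge\zeta_0$. Suppose it contains no eigenvalue of $\hat\Xi$. Then $(\zeta-P-\mathcal E(\zeta))^{-1}$ is holomorphic on it, with norm at most $1/(2\epsilon)$ on the boundary. Testing on $u_n$ shows that its norm at the center is at least $1/\epsilon$. This contradicts the maximum principle. ∎

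### A.4 Proof of Theorem 3

We show that, at precision $e^{-C\ell}$, the equilibrium law has at least $\ell^{d-o(1)}$ degrees of freedom, while the data law has only $O(\ell^{qT})$.

**Part (1).** We first construct a potential on the circle.

Write $e_n(x)=e^{inx}$ and $P_W=e^{\tau(\partial^2-W'\partial)}$. For an integer $b$, define $\Theta_b(W):\mathbb C^{b^2}\to L^2(\mathbb T)$ by
$$\Theta_b(W)c=\sum_{j=1}^b\sum_{k=b+1}^{2b}c_{jk}\,(P_We_j)(P_We_k).$$

**Lemma 4.** *There is a real analytic $W$ such that, for infinitely many $b$, at least $b^2/2$ singular values of $\Theta_b(W)$ exceed $e^{-b^2\log b}$.*

*Proof.* Let $\|\cdot\|_{\mathbb A}$ be the $\ell^1$ norm of the Fourier coefficients. In this norm $\|\partial e^{s\partial^2}\|\le s^{-1/2}$. Hence the $n$th term of the Duhamel series for $P_W$ has norm at most $(C\|W'\|_{\mathbb A})^n/\Gamma(1+n/2)$. So $P_W$ is entire in $W'$ and bounded on bounded sets.

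Let $\mathcal A$ be the Banach space of real functions with $\sum_n|\hat W(n)|e^{|n|}<\infty$. For each $b$, the stated property defines an open subset of $\mathcal A$. By Baire's theorem, it suffices to show that every $W\in\mathcal A$ can be approximated by functions having the property for arbitrarily large $b$.

Put
$$\mathcal I=\{4bk:b<k\le3b\},\qquad\varepsilon=e^{-(5\tau+14)b^2},\qquad W_b=\varepsilon\sum_{n\in\mathcal I}(e_n+e_{-n}).$$
Then $W_b\to0$ in $\mathcal A$. For $1\le j\le2b$, the Duhamel series gives
$$P_{W_b}e_j=e^{-\tau j^2}\Big(e_j+\varepsilon\sum_{\pm n\in\mathcal I}\frac j{n+2j}\,e_{n+j}\Big)+O(b^C\varepsilon^2)$$
in $\|\cdot\|_{\mathbb A}$. The error absorbs the first-order terms containing $e^{-\tau(n+j)^2}\le e^{-\tau b^4}$.

Let $|c|=1$, $n\in\mathcal I$ and $b+2\le s\le3b$. The elements of $\mathcal I$ are $4b$ apart, so the coefficient of $e_{n+s}$ in $\Theta_b(W_b)c$ is $\varepsilon R_s(n)+O(b^C\varepsilon^2)$, where
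$$R_s(n)=\sum_{j+k=s}c_{jk}\,e^{-\tau(j^2+k^2)}\Big(\frac j{n+2j}+\frac k{n+2k}\Big).$$
The function $R_s(n)\prod_{m=1}^{2b}(n+2m)$ is a polynomial in $n$ of degree less than $2b$. If $j+k=s$, its value at $n=-2k$ is a nonzero integer multiple of $c_{jk}e^{-\tau(j^2+k^2)}$. Lagrange interpolation from the $2b$ integers in $\mathcal I$ therefore gives
$$|c_{jk}|\le e^{5\tau b^2}b^{Cb}\max_{n\in\mathcal I}|R_{j+k}(n)|.$$
By the choice of $\varepsilon$, the first-order term dominates the error. Thus all $b^2$ singular values of $\Theta_b(W_b)$ are at least $e^{-Cb^2}$.

Now fix $W\in\mathcal A$ and a short real interval $Z_0$ around $1$. The entire function
$$F(z)=\det\big(\Theta_b(W_b)^*\,\Theta_b(W_b+zW)\big)$$
satisfies $|F(0)|\ge e^{-Cb^4}$, and $|F(z)|\le(Cb)^{2b^2}$ for $|z|\le4$. By the two-constants theorem, some $z\in Z_0$ has $|F(z)|\ge e^{-Cb^4}$, where $C$ now depends on $W$ and $Z_0$ but not on $b$.

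The singular values of $\Theta_b(W_b+zW)$ are each at most $Cb$, and their product is at least $e^{-Cb^4}$. For large $b$, at least half of them must therefore exceed $e^{-b^2\log b}$. Since $W_b+zW$ can be made arbitrarily close to $W$, the lemma follows. ∎

**Part (2).** We prove a small-ball estimate for the equilibrium law.

Let $V(x)=\sum_{i>q}W(x^i)$, with $W$ from Lemma 4. Take $\varepsilon_0$ so small that, for every $h\in\mathcal H$, the map $x\mapsto(h(x),x^{q+1},\dots,x^d)$ is a diffeomorphism of $\mathbb T^d$ that is $C^1$-close to the identity. Then (A.6) holds with $w=1$ and for each component of $h$. Optimizing over $\kappa$ gives
$$\Big|\int e^{in\cdot h}F\,\mathrm d\pi\Big|\le Ce^{-c|n|}|F|_{\mathcal U}\qquad(n\in\mathbb Z^q).\tag{A.19}$$

Let $b$ be as in Lemma 4 and put $\ell=\lceil b^2\log b\rceil$. Let $e_{\mathbf j}$ and $e_{\mathbf k}$ be the Fourier modes in the last $d-q$ coordinates, with $\mathbf j\in\{1,\dots,b\}^{d-q}$ and $\mathbf k\in\{b+1,\dots,2b\}^{d-q}$. Consider
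$$c\mapsto\sum_{n\in\{1,\dots,\ell\}^q}\ \sum_{\mathbf j,\mathbf k}c_{n\mathbf j\mathbf k}\,e^{in\cdot h}(Pe_{\mathbf j})(Pe_{\mathbf k}).\tag{A.20}$$
In the coordinates $(h,x^{q+1},\dots,x^d)$, this is the tensor product of a Fourier isometry with $\Theta_b(W)^{\otimes(d-q)}$. The measure $\pi$ is uniformly comparable to Lebesgue measure in these coordinates. So (A.20) is bounded below by a constant times $e^{-d\ell}$ on a subspace of dimension
$$R\ge\ell^q(b^2/2)^{d-q}=\ell^{d-o(1)}.$$

Write $r=2L+1$, so that $qL>d/2$. Let $\Omega$ be the set of $h$ satisfying Theorem 1 for $v=1$ with a given constant $C_*$. Then $\Pr(\Omega)\to1$ as $C_*\to\infty$.

Fix $h\in\Omega$ and let $\lambda$ be a large constant multiple of $\ell$. By (4), there is $\psi_{\mathbf j}\in\mathcal T_{L,\ell}$ with $\Pi_\lambda G_L\psi_{\mathbf j}=\Pi_\lambda e_{\mathbf j}$ and $\|\psi_{\mathbf j}\|\le e^{o(\ell)}$. By (A.1) and (A.2), the function $g_{\mathbf j}=PG_L\psi_{\mathbf j}$ satisfies
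$$\|g_{\mathbf j}-Pe_{\mathbf j}\|_\infty\le e^{-3d\ell},\qquad|g_{\mathbf j}|_{\mathcal U}\le e^{o(\ell)}.$$
Define $\psi_{\mathbf k}$ and $g_{\mathbf k}$ in the same way.

For a positive integer $K_0$, let $\varphi_n(y)=e^{i(K_0y^1+n\cdot y)}/(i(K_0+n^1))$. For a unit vector $c$ in the subspace above, put
$$\psi_c=\sum c_{n\mathbf j\mathbf k}\,\psi_{\mathbf j}(y_L,\dots,y_1)\,\varphi_n(y_{L+1})\,\psi_{\mathbf k}(y_{L+2:2L+1}).$$
By reversibility, $\mathbb E_\infty\psi_c=\sum c_{n\mathbf j\mathbf k}\int g_{\mathbf j}\varphi_n(h)g_{\mathbf k}\,\mathrm d\pi$. Its gradient is $\mathcal D_1\psi_c=F+F'$, where
$$F=e^{iK_0h^1}\sum c_{n\mathbf j\mathbf k}\,e^{in\cdot h}g_{\mathbf j}g_{\mathbf k},$$
$$F'=\sum c_{n\mathbf j\mathbf k}\big(\mathcal D_{P(\varphi_n(h)g_{\mathbf j})}\psi_{\mathbf k}+\mathcal D_{P(\varphi_n(h)g_{\mathbf k})}\psi_{\mathbf j}\big).$$
These sums have polynomially many terms in $\ell$. Comparison with (A.20) gives $\|F\|\ge e^{-2d\ell}$. By (A.19) and duality, as in Appendix A.2, $\|F'\|\le e^{-cK_0+o(\ell)}$.

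Take $K_0$ to be a large constant multiple of $\ell$. Then Lemma 3 applies with $f=1$. Let $\theta(h)=O^1_{r,K}1$ be the vector of equilibrium Fourier coefficients up to degree $K=O(\ell)$. For some $\Lambda=e^{A'\ell}$ and every $z$,
$$\Pr\big(h\in\Omega,\ \|\theta(h)-z\|\le\Lambda^{-14}\big)\le\Lambda^{-R}.\tag{A.21}$$

**Part (3).** We bound the number of distinguishable data laws.

For each $t\le T$, a Fourier coefficient of the law of $y_{1:T}$ can be written as $\int e^{in_t\cdot h}F_-F_+\,\mathrm d\pi$. Here $F_-$ is $v_\nu$ or the image under $P$ of a uniformly bounded function. Likewise $F_+$ is $1$ or such an image. Choose $t$ to maximize $|n_t|$. By (A.2) and (A.19), the coefficient is at most $Ce^{-c\max_t|n_t|}$, uniformly on $\mathcal H$.

Thus the law of $y_{1:T}$ is determined within $1/(8I)$ in total variation by $O((\log I)^{qT})$ coefficients, each rounded to accuracy $I^{-2}$. Consequently, $\mathcal H$ splits into at most
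$$\exp\big(C(\log I)^{qT+1}\big)\tag{A.22}$$
cells, within each of which the laws of the entire data set differ by at most $1/4$ in total variation.

**Part (4).** We combine the two counts.

Fix an estimator and $\alpha>0$, and take $I=\lceil\Lambda^{15/\alpha}\rceil$, so that $\log I=O(\ell)$. Call $h$ *good at $I$* if the expected error is at most $I^{-\alpha}$ for every $g$ of the form $\cos(n\cdot y_{1:r})$ or $\sin(n\cdot y_{1:r})$.

Let $h$ and $h'$ be good and lie in the same cell, and fix such a $g$. Under each of them, Markov's inequality places the estimate within $4I^{-\alpha}$ of the corresponding true value with probability at least $3/4$. The data laws differ by at most $1/4$, so these two events intersect. The two true values therefore differ by at most $8I^{-\alpha}$.

Since $\theta$ has polynomially many coordinates in $\ell$, we get $\|\theta(h)-\theta(h')\|\le\Lambda^{-14}$ for large $\ell$. By (A.21) and (A.22),
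$$\Pr(h\in\Omega,\ h\text{ is good at }I)\le\exp\big(C\ell^{qT+1}-\ell^{d+1-o(1)}\big).$$
Because $qT\le d-1$, this tends to zero along the sequence of $b$ in Lemma 4. Hence almost every $h\in\Omega$ fails to be good for infinitely many $I$. Letting $C_*\to\infty$ and $\alpha\to0$ along sequences proves the theorem. ∎
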